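# The Identification Threshold of Arbitrary Channels with Input Cost Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a channel with arbitrary alphabets, memory and input cost constraint, we determine the supremum of the identification capacity over all error pairs with $\mu+\lambda<1$. It is the exponent of a weighted $\varepsilon$-entropy of the likelihood ratios, and also the exponent of their smoothed squared Gaussian width. This replaces Han's sufficient conditions by a necessary and sufficient condition for the identification capacity to equal the channel capacity at all such pairs. Equality with the resolvability follows from the strong converse property and an entropy condition weaker than Han's. Finally, we find the identification capacity at each error pair for power-constrained parallel Gaussian channels whose water-filling capacity and mode-counting exponent have finite continuous limits. It can be finite and strictly larger than both the channel capacity and the resolvability, and it can depend on the error probabilities.

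# 1 Introduction

The identification codes of Ahlswede and Dueck [1] carry a number of messages that is doubly exponential in the blocklength $n$. For finite input alphabets, Han and Verdú [2] bounded the identification capacity $D(\mu,\lambda)$ by the channel resolvability $S(\delta)$. Han [3, Theorem 6.2] extended this theory to real inputs with a cost constraint. He assumed that

- the channel has the strong converse property;
- the admissible inputs lie in a cube in $\mathbf R^n$ of edge at most $\exp(e^{o(n)})$;
- the Fisher information matrix has norm at most $\exp(e^{o(n)})$ on that cube.

With $C_s$ denoting the channel capacity, he concluded that

$$C_s=D(\mu,\lambda)=S(\delta)\qquad(\mu+\lambda<1,\ \delta<1).\tag{1.1}$$

For finite alphabets, Hayashi [4] and Watanabe [5] later treated channels without the strong converse property. In particular, $D(\mu,0)$ equals the $\mu$-capacity [5]. Yagi [6] found a general resolvability formula for countable alphabets. For continuous alphabets, Burnashev [7] gave sufficient conditions for $D=C_s$ under additive noise, and showed that $D=\infty$ for the Gaussian channel of unlimited bandwidth. Liu et al. [8] studied the second-order term for white Gaussian noise. Recently Singh [9] used Gaussian mean width to bound the identification capacity of memoryless quantum channels from above.

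This paper determines the *identification threshold* $D^*=\sup_{\mu+\lambda<1}D(\mu,\lambda)$ with no assumption on the channel. Informally, cut the likelihood ratios at height $e^{na}$, and suppose that the parts above the cut take $e^{nb}$ nats to describe. Then the rate $a+b$ is achievable at some error pair, and $D^*$ is the best such sum. The precise statement, Theorem 5.1, characterizes the channels that satisfy the first equality in (1.1). Corollary 5.1 gives all of (1.1), for every $\delta<2$, under a weaker sufficient condition than Han's.

For a general channel we determine $D^*$, not each individual $D(\mu,\lambda)$. Theorem 6.1 gives the individual values for Gaussian channels satisfying the convergence assumption (6.1).

Section 2 contains the definitions. Section 3 proves the converse, in which the use of Sudakov's inequality follows [9]. Section 4 proves the matching direct theorem, which is the main step. Section 5 combines the two, and Section 6 treats Gaussian channels.

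# 2 Identification capacity and resolvability with input cost

Fix a cost function $c_n$ and a level $\Gamma$, and let $\mathcal X_n\neq\emptyset$ be the set of inputs with $c_n(x)\le n\Gamma$. A general channel $\mathbf W=\{W^n\}$ is a sequence of Markov kernels from $\mathcal X_n$ to arbitrary measurable spaces $\mathcal Y_n$. For one kernel $W$, we write $W_x$ for the output law of $x$. Logarithms are natural. The norm $\|\cdot\|$ is total variation, so two probability measures are at distance at most $2$.

**Definition 2.1** An $(N,\mu,\lambda)$ *identification code* consists of $N$ input distributions, with output laws $V_j$, and $N$ decoding sets $\mathcal D_j$, such that
$$V_j(\mathcal D_j)\ge1-\mu,\qquad V_k(\mathcal D_j)\le\lambda\quad(k\ne j).$$
$D(\mu,\lambda)$ is the supremum of $\liminf\frac1n\log\log N_n$ over $(N_n,\mu_n,\lambda_n)$ codes for $W^n$ with $\limsup\mu_n\le\mu$ and $\limsup\lambda_n\le\lambda$. Rate $0$ always counts as achievable.

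We may assume that the input distributions of a code have finite support. Indeed, the mean of the random vector $(W_X(\mathcal D_j))_{j\le N}$ lies in the convex hull of its range.

**Definition 2.2** $S(\delta)$ is the infimum of the rates $R$ with the following property. For every input process there are lists of $M_n$ points of $\mathcal X_n$, with $\limsup\frac1n\log M_n\le R$, such that the distance between the output of the process and that of a uniformly chosen list entry has limit superior at most $\delta$.

Let $C_s(\varepsilon)$ be the $\varepsilon$-capacity and put $C_s=C_s(0)$. Let $\underline I$ and $\overline I$ be the limits inferior and superior in probability of the normalized information density, and put $\overline C_s=\sup_{\mathbf X}\overline I(\mathbf X;\mathbf Y)$. By [3, Theorems 2.1–2.3, 3.1, 4.1], every channel satisfies

$$\sup_{\mathbf X}\underline I(\mathbf X;\mathbf Y)=C_s\le C_s(\varepsilon)\le\overline C_s,\qquad C_s\le D(0,0),\qquad S(\delta)\le\overline C_s\tag{2.1}$$

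for $\varepsilon<1$, and the strong converse property is equivalent to $C_s=\overline C_s$.

A *finite input* is a random input $X$ with finitely many values, each of positive probability. For such an input put
$$Q=\mathrm EW_X,\qquad f_x=dW_x/dQ.$$
The functions $f_x$ are bounded, and $\mathrm Ef_X(y)=1$ for $Q$-almost every $y$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $Q$.

**Definition 2.3 (Weighted entropy)** For $s\ge0$, let $\mathcal H_\varepsilon(X,s)$ be the least value of $\log|\mathcal G|$ over nonempty finite sets $\mathcal G\subset L^1(Q)$ with
$$\mathrm E\min_{g\in\mathcal G}\|(f_X-s)_+-g\|_1\le\varepsilon .$$
With $X$ ranging over finite inputs, define
$$\Lambda_\varepsilon(W)=\sup_X\ \sup_{s\ge0}\ (1+s)\,\mathcal H_\varepsilon(X,s).$$

**Definition 2.4 (Smoothed width)** For finite $\mathcal G\subset L^2(Q)$, let $w(\mathcal G)=\mathrm E\max_{g\in\mathcal G}\langle Z,g\rangle$, where $Z$ is a standard Gaussian vector in the span of $\mathcal G$. Define
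$$\Omega_\varepsilon(W)=\sup_X\ \inf\Big\{w(\mathcal G)^2:\ \mathrm E\min_{g\in\mathcal G}\|f_X-g\|_1\le\varepsilon\Big\}.$$

We use three standard facts (see [10, Chapter 3]). The width is additive under Minkowski sums. It satisfies
$$w(\mathcal G)^2\le2\max_{g\in\mathcal G}\|g\|_2^2\,\log|\mathcal G|.\tag{2.2}$$
Finally, if $N$ points of the convex hull of $\mathcal G$ have mutual $L^2$ distances at least $t$, then Sudakov's inequality gives, with an absolute constant $c_0$,
$$\log N\le c_0\,w(\mathcal G)^2/t^2.\tag{2.3}$$

# 3 Converse theorem for identification

**Theorem 3.1 (Converse theorem)** For any $W$ and $t>0$, an $(N,\mu,\lambda)$ code with $\mu+\lambda\le1-t$ satisfies
$$\log(N/2)\le c_0\,\Omega_{t/4}(W)/t^2.$$

*Proof:* Let $J$ be a uniform message and $X$ the resulting finite input. Take a set $\mathcal G$ with mean error at most $t/4$, and let $g_x\in\mathcal G$ be nearest to $f_x$. Put $\bar g_j=\mathrm E[g_X\mid J=j]$, which lies in the convex hull of $\mathcal G$.

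By Jensen's and Markov's inequalities, at least $N/2$ messages satisfy $\|dV_j/dQ-\bar g_j\|_1\le t/2$. Since $\|V_j-V_k\|\ge2t$, any two of these satisfy $\|\bar g_j-\bar g_k\|_2\ge\|\bar g_j-\bar g_k\|_1\ge t$. Now apply (2.3). □

**Lemma 3.1** If $\Lambda=\Lambda_\varepsilon(W)<\infty$, then for every integer $m\ge1$,
$$\Omega_{(2m+1)\varepsilon}(W)\le8m^2\Lambda\,(2+2\Lambda)^{1/m}.$$

*Proof:* Fix a finite input $X$. Put $b=(2+2\Lambda)^{1/m}$ and $h^k_x=(f_x-b^k+1)_+$ for $0\le k\le m$. Then
$$f_x=\sum_{k<m}(h_x^k-h_x^{k+1})+h_x^m.$$
Each $h^k_X$ has an approximation $g^k_X$ with mean error at most $\varepsilon$ that takes at most $\exp(\Lambda b^{-k})$ values. Since $\Lambda b^{-m}<\log2$, the function $g^m_x$ does not depend on $x$. After clipping we may take it to be bounded.

For $k<m$, the layer $h^k_x-h^{k+1}_x$ takes values in $[0,b^{k+1}]$ and has integral at most $1$. Clip $g^k_x-g^{k+1}_x$ to this interval, and replace the result by $0$ if its integral exceeds $2$. Neither operation increases the $L^1$ error.

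We obtain at most $\exp(2\Lambda b^{-k})$ functions, each of squared $L^2$ norm at most $2b^{k+1}$, which approximate the layer with mean error at most $2\varepsilon$. By (2.2) their width is at most $\sqrt{8b\Lambda}$. The Minkowski sum of these $m$ sets and $\{g^m\}$ proves the claim. □

# 4 Direct theorem for identification

The codewords will be averages of $M$ independent inputs, with $M$ of order $1+s$. We first show how to extract a code from a random output law that is far from its mean but concentrated on each fixed set. A related passage from packing to convex separation is studied in [11].

**Lemma 4.1** Let the output alphabet be finite, and let $0<\tau\le1$, $0<\lambda\le1/3$ and $\theta=\lambda\tau/8$. Let $V$ be a random output law of $W$ with finitely many values. Put $\bar V=\mathrm EV$ and $\mathcal L=\{y:\bar V(y)\le\theta\}$. Assume that

(a) $\mathrm E\|V-\bar V\|\ge4\tau$;

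(b) $\Pr\{V(B)>\bar V(B)+\theta\}\le e^{-K}$ for every set $B$;

(c) $\tau\ge3\lambda$ or $\bar V(\mathcal L)\ge2\lambda$.

If $K$ exceeds a constant depending only on $\tau$ and $\lambda$, there is an $(N,1-\lambda-\theta,\lambda)$ code with $\log N\ge K/2$.

*Proof:* Discard the points with $\bar V(y)=0$. Call a value $v$ *good* if $\|v-\bar V\|\ge2\tau$ and $|v(B)-\bar V(B)|\le\theta$ for all $B\subset\mathcal L^c$. By (a), the first condition has probability at least $\tau$. Since $|\mathcal L^c|\le1/\theta$, applying (b) to sets and their complements shows that the second fails with probability at most $2^{1+1/\theta}e^{-K}$. So $V$ is good with probability at least $\tau/2$ for large $K$.

Fix a good $v$ and put $\nu=v-\bar V$. The positive and negative parts of $\nu$ satisfy $\nu_\pm(\mathcal L)\ge\tau-\theta$, and $\nu(\mathcal L)\ge-\theta$. Since $\bar V(\mathcal L)\ge\nu_-(\mathcal L)$, either alternative in (c) gives $\ell:=\bar V(\mathcal L)\ge2\lambda$.

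Order $\mathcal L$ by decreasing $v(y)/\bar V(y)$. Let $\phi(u)$ be the $\nu$-mass of the initial segment of $\bar V$-mass $u$, interpolated linearly on $[0,\ell]$. The function $\phi+\theta$ is concave, is nonnegative at both ends, and has maximum at least $\tau$. Hence
$$\phi(u)+\theta\ge\tau\min(u,\ell-u).$$
Let $B_v$ be the longest initial segment with $\bar V(B_v)\le\lambda-\theta$. Its $\bar V$-mass exceeds $\lambda-2\theta$, so
$$v(B_v)\ge(1+\tau)(\lambda-2\theta)-\theta\ge\lambda+\theta.$$

Put $N=\lceil e^{K/2}\rceil$ and draw $v_1,\dots,v_{2N}$ independently from the law of $V$ conditioned on being good. By (b), the expected number of pairs $i\ne j$ with $v_j(B_{v_i})>\lambda$ is at most $8N^2e^{-K}/\tau$. This is at most $N$ for large $K$. Fix an outcome with at most $N$ such pairs and delete one member of each. □

To obtain (b) we split the input into concentrated pieces. Decompositions of this kind are central in Austin [12]. The functional used below is that of the deterministic information bottleneck [13].

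**Lemma 4.2** Let $X$ be a finite input of a channel $T$ with finite output $Y$, and let $L>0$. There is a function $U$ of $X$ with $H(U)\le L\,I(X;Y)$ such that, with $T_u=\mathrm E[T_X\mid U=u]$,
$$\Pr\{T_X(B)>T_u(B)+r\mid U=u\}\le e^{1-2Lr^2}\tag{4.1}$$
for all $u$, all sets $B$ and all $r\ge0$.

*Proof:* Among the finitely many partitions of the range of $X$, choose $U$ to maximize $L\,I(U;Y)-H(U)$. Comparison with the trivial partition gives the entropy bound.

Suppose that the event in (4.1) has conditional probability $q>0$, and split the cell $u$ by this event. By Pinsker's inequality, $I(U;Y)$ increases by at least $2P_U(u)\,qr^2$. The entropy increases by at most $P_U(u)\,q\log(e/q)$. Maximality gives $2Lr^2\le\log(e/q)$. □

The next lemma says that fluctuations above height $s$ survive averaging over about $s$ inputs.

**Lemma 4.3** Let $U$ be a function of a finite input $X$, and let $X'$ be a conditionally independent copy of $X$ given $U$. Put $W_u=\mathrm E[W_X\mid U=u]$, $h_x=(f_x-s)_+$ and $M=1+\lfloor s/4\rfloor$. For independent copies $(U_m,X_m,X'_m)$ of $(U,X,X')$,
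$$\mathrm E\Big\|\frac1M\sum_{m=1}^M(W_{X_m}-W_{U_m})\Big\|\ge\frac14\,\mathrm E\|h_X-h_{X'}\|_1.\tag{4.2}$$

*Proof:* Fix $y$ with $\mathrm Ef_X(y)=1$. Put
$$d_m=f_{X_m}(y)-f_{X'_m}(y),\qquad a_m=|h_{X_m}(y)-h_{X'_m}(y)|\le|d_m|.$$
The $d_m$ are independent and symmetric. Conditioning on their moduli and averaging over all signs but that of the largest gives $\mathrm E|\sum d_m|\ge\mathrm E\max|d_m|$.

If $M\ge2$, Markov's inequality gives $\Pr\{a_l\ne0\}\le2/s$. Thus, for any $M$, the $a_l$ with $l\ne m$ all vanish with probability at least $1/2$. Therefore
$$\mathrm E\Big|\sum_md_m\Big|\ge\sum_m\mathrm E\big[a_m\mathbf 1\{a_l=0\text{ for all }l\ne m\}\big]\ge\frac M2\,\mathrm Ea_1.$$
Divide by $M$ and integrate over $Q$. By the triangle inequality, the resulting left side is at most twice the left side of (4.2). □

**Theorem 4.1 (Direct theorem)** For each $0<\varepsilon<1$ there are $\mu,\lambda>0$ with $\mu+\lambda<1$ and a constant $\Lambda_0$, all depending only on $\varepsilon$, with the following property. Every channel with $\Lambda_{2\varepsilon}(W)>\Lambda\ge\Lambda_0$ has an $(N,\mu,\lambda)$ code with
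$$\log N\ge\Lambda/\log^3\Lambda.$$

*Proof:* Choose $X$ and $s$ with $(1+s)\mathcal H_{2\varepsilon}(X,s)\ge\Lambda$. Quantize the output by a finite partition so fine that every $f_x$ is within $\varepsilon$ in $L^1$ of its conditional expectation. Codes for the quantized channel are codes for $W$, and $z\mapsto(z-s)_+$ is a contraction. So we may assume that the output alphabet is finite and that
$$(1+s)\mathcal H\ge\Lambda,\qquad\mathcal H:=\mathcal H_\varepsilon(X,s).\tag{4.3}$$
Put $h_x=(f_x-s)_+$ and $e_x=\|(f_x-\Lambda)_+\|_1$. Set
$$\tau=\frac\varepsilon{64},\quad\lambda=\frac\tau3,\quad\theta=\frac{\lambda\tau}8,\quad\eta=\tau\theta,\quad\tau'=\frac\eta{16},\quad\theta'=\frac{\lambda\tau'}8,\quad\mu=1-\lambda-\theta'.$$
In each of two cases we verify the hypotheses of Lemma 4.1, with $(\tau',\theta')$ or $(\tau,\theta)$, and with $K\ge c(\varepsilon)\Lambda/\log^2\Lambda$ for some $c(\varepsilon)>0$. This proves the theorem for large $\Lambda_0$. Note that $1+\lfloor s/4\rfloor\ge(1+s)/5$.

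*Case 1: $\mathcal H\le\log^2\Lambda$ or $\mathrm Ee_X>\eta$.* Let $X'$ be an independent copy of $X$. We claim that some $s'\ge0$ with $1+s'\ge\Lambda/\log^2\Lambda$ satisfies
$$\mathrm E\|(f_X-s')_+-(f_{X'}-s')_+\|_1\ge\eta.\tag{4.4}$$
Under the first alternative take $s'=s$. Since $\mathcal H>0$, the left side is at least $\mathrm E\|h_X-\mathrm Eh_X\|_1>\varepsilon$. Under the second take $s'=\Lambda$. Since $\Pr\{f_X(y)>\Lambda\}\le1/\Lambda$, the left side is at least $2(1-1/\Lambda)\mathrm Ee_X\ge\eta$.

Let $M=1+\lfloor s'/4\rfloor$ and $V=\frac1M\sum W_{X_m}$, so that $\bar V=Q$. Lemma 4.3 with constant $U$ gives (a) for $\tau'$. Hoeffding's inequality gives (b) for $\theta'$, with $K=2M\theta'^2$.

For (c), let $\mathcal L=\{y:Q(y)\le\theta'\}$ and suppose that $Q(\mathcal L)<2\lambda$. Then $\mathrm E\|h_X\mathbf 1_{\mathcal L}\|_1\le Q(\mathcal L)<\varepsilon/2$. The functions $h_x\mathbf 1_{\mathcal L^c}$ lie in the unit ball of a space of dimension at most $1/\theta'$, so
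$$\mathcal H\le\theta'^{-1}\log(1+4/\varepsilon).$$
If $s\ge1/\theta'$, these functions vanish and $\mathcal H=0$. Hence $(1+s)\mathcal H$ is bounded in terms of $\varepsilon$, which contradicts (4.3) for large $\Lambda_0$.

*Case 2: $\mathcal H>\log^2\Lambda$ and $\mathrm Ee_X\le\eta$.* Add an output symbol $*$ and define
$$T_x=\min(f_x,\Lambda)\,Q+e_x\delta_*.$$
Since $T_x\le\Lambda Q+\delta_*$, the mutual information of $T$ is at most $\log(1+\Lambda)$. Apply Lemma 4.2 to $T$ with
$$L=\frac{\varepsilon\mathcal H}{8\log(1+\Lambda)}.$$
Then $H(U)\le\varepsilon\mathcal H/8$. By Markov's inequality, the cells of probability less than $e^{-\mathcal H/2}$ have total probability at most $\varepsilon/4$.

There are at most $e^{\mathcal H/2}$ other cells. By the definition of $\mathcal H$, the conditional means of $h_X$ on these cells cannot approximate $h_X$ with mean error $\varepsilon$. The small cells contribute at most $\varepsilon/2$ to that error. Thus, for a conditionally independent copy $X'$,
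$$\mathrm E\|h_X-h_{X'}\|_1\ge\mathrm E\big\|h_X-\mathrm E[h_X\mid U]\big\|_1>\varepsilon/2.$$

Let $M=1+\lfloor s/4\rfloor$ and put
$$V=\frac1M\sum_mW_{X_m},\qquad\bar V=\frac1M\sum_mW_{U_m},\qquad\bar e=\frac1M\sum_m\mathrm E[e_{X_m}\mid U_m].$$
Lemma 4.3 gives $\mathrm E\|V-\bar V\|\ge8\tau$. The event $\{\bar e>\theta/2\}$ has probability at most $2\tau$, so it contributes at most $4\tau$. We can therefore fix values $u_1,\dots,u_M$ for which $\bar e\le\theta/2$ and the conditional mean of $\|V-\bar V\|$ is at least $4\tau$. Condition on these values. The $X_m$ remain independent, $\bar V=\mathrm EV$, and (a) holds. Condition (c) holds because $\tau=3\lambda$.

For (b), take a set $B$ of original outputs and put $B_*=B\cup\{*\}$. Then $W_x(B)\le T_x(B_*)\le W_x(B)+e_x$. With $\Delta_m=(T_{X_m}(B_*)-T_{u_m}(B_*))_+$, it follows that
$$V(B)-\bar V(B)\le\bar e+\frac1M\sum_m\Delta_m.$$
By (4.1), $\mathrm Ee^{L\Delta_m^2}\le1+\int_1^\infty ez^{-2}dz<4$. The Cauchy–Schwarz and Markov inequalities now give
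$$\Pr\{V(B)>\bar V(B)+\theta\}\le\Pr\Big\{\sum_m\Delta_m^2>\frac{M\theta^2}4\Big\}\le\big(4e^{-L\theta^2/4}\big)^M\le e^{-LM\theta^2/8}.$$
The last step holds for large $\Lambda_0$, because $\mathcal H>\log^2\Lambda$ makes $L$ large. Finally, (4.3) gives $LM\ge\varepsilon\Lambda/(40\log(1+\Lambda))$. □

# 5 Fundamental theorem

**Theorem 5.1 (Fundamental theorem)** For every general channel and every input cost constraint, the following equalities hold in $[0,\infty]$:
$$\begin{aligned}\sup_{\mu+\lambda<1}D(\mu,\lambda)&=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac1n\log\big(1+\Lambda_\varepsilon(W^n)\big)\\&=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac1n\log\big(1+\Omega_\varepsilon(W^n)\big).\end{aligned}\tag{5.1}$$
In particular, $D(\mu,\lambda)=C_s$ for all $\mu+\lambda<1$ if and only if
$$\liminf_{n\to\infty}\frac1n\log\big(1+\Lambda_\varepsilon(W^n)\big)\le C_s\qquad\text{for every }\varepsilon>0.\tag{5.2}$$

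*Proof:* The limits in $\varepsilon$ exist by monotonicity; call them $R_\Lambda$ and $R_\Omega$. Theorem 3.1 gives $D^*\le R_\Omega$. Lemma 3.1 gives $R_\Omega\le(1+1/m)R_\Lambda$ for every $m$.

If $0<R<R_\Lambda$, then for some $\varepsilon$ we have $\Lambda_{2\varepsilon}(W^n)>e^{nR}$ for all large $n$. The pair $(\mu,\lambda)$ in Theorem 4.1 does not depend on $n$, so $D(\mu,\lambda)\ge R$. This proves (5.1). The last assertion follows because $C_s\le D(\mu,\lambda)\le D^*$ by (2.1). □

To include the resolvability, define the entropy exponent
$$\kappa=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1n\log\Big(1+\sup_X\mathcal H_\varepsilon(X,0)\Big),$$
where $X$ ranges over the finite inputs of $W^n$.

**Theorem 5.2** If $\kappa<\infty$, then $D^*\le\overline C_s+\kappa$, and $S(\delta)\ge C_s-\kappa$ for all $0\le\delta<2$.

*Proof:* By contraction, $\mathcal H_\varepsilon(X,s)\le\mathcal H_\varepsilon(X,0)$. Let $a>\overline C_s$. Then $\sup_X\Pr\{f_X(Y)>e^{na}\}\to0$, since otherwise some input process would have $\overline I\ge a$. For large $n$, the choice $\mathcal G=\{0\}$ therefore gives $\mathcal H_\varepsilon(X,s)=0$ whenever $s\ge e^{na}$. Now (5.1) gives the first inequality.

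The second adapts the counting argument of [2]. Take $R>S(\delta)$, $\gamma>0$ and $t>0$ with $\delta<2-6t$, and put $M=\lfloor e^{nR}\rfloor$. Consider identification codes with $\mu_n,\lambda_n\to0$. For large $n$, every $V_j$ is within $2-6t$ of the output $\tilde V_j$ of a list of at most $M$ inputs. Otherwise, violating codewords would form an input process contradicting $R>S(\delta)$.

Let $X$ be a uniform entry of the list of a uniform message. For large $n$ we have $\mathcal H:=\mathcal H_t(X,0)\le e^{n(\kappa+\gamma)}$. Replace each list entry by its nearest element of an optimal set $\mathcal G$. At most $Me^{M\mathcal H}$ quantized lists can arise, and at least half of the messages have average quantization error at most $2t$.

Suppose that $k$ of these messages share a quantized list, and let $V_0$ be one of their $\tilde V_j$. Each of them has $\|\tilde V_j-V_0\|\le4t$, hence $\|V_j-V_0\|\le2-2t$. So $a_j=d(V_j\wedge V_0)/dV_0$ takes values in $[0,1]$ and has $V_0$-integral at least $t$. For $j\ne l$,
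$$\int a_ja_l\,dV_0\le\|V_j\wedge V_l\|\le\mu_n+\lambda_n.$$
The Cauchy–Schwarz inequality for $\sum a_j$ gives $k^2t^2\le k+k^2(\mu_n+\lambda_n)$, so $k\le2/t^2$ for large $n$. Hence $N_n\le4t^{-2}Me^{M\mathcal H}$, and $C_s\le D(0,0)\le R+\kappa+\gamma$. □

Together with (2.1), this yields the following.

**Corollary 5.1** If $\kappa=0$ and the strong converse property holds, then for all $\varepsilon<1$, $\mu+\lambda<1$ and $\delta<2$,
$$C_s=C_s(\varepsilon)=D(\mu,\lambda)=S(\delta)=\overline C_s.$$

**Remark 5.1** Corollary 5.1 contains [3, Theorem 6.2]. There the Fisher matrix $F_n(x)$ is the Hessian at $v=x$ of the divergence of $W^n_v$ from $W^n_x$. Pinsker's inequality gives
$$\|W^n_v-W^n_x\|\le\big(\|F_n(x)\|^{1/2}+o(1)\big)|v-x|\qquad(v\to x).$$
Under Han's assumptions, $x\mapsto W^n_x$ is thus Lipschitz on the cube with constant $\exp(e^{o(n)})$. The cube splits into $\exp(e^{o(n)})$ cells whose images have diameter at most $\varepsilon$. Choosing one value of $X$ in each occupied cell shows that $\kappa=0$.

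The inclusion is strict. Additive i.i.d. uniform noise with a power constraint has no Fisher matrix, but it has a Lipschitz constant $O(\sqrt n)$, so again $\kappa=0$.

**Example 5.1** Let the inputs be all distributions on $\{0,1\}^n$, with $W^n_x=x$. The output laws are those of the noiseless binary channel, so $C_s=D^*=\log2$. One input reproduces any output law, so $S(\delta)=0$, and $\kappa>0$ by Theorem 5.2. Thus (5.2) does not require $\kappa=0$, and it does not by itself imply equality with the resolvability.

# 6 Identification capacity and resolvability for Gaussian channels

For each $n$, consider finitely or countably many parallel modes $Y_k=x_k+Z_k$ under the constraint $\sum x_k^2\le nP$, where $P>0$. The noises are independent centered Gaussians, with variances $0<\sigma_1^2\le\sigma_2^2\le\cdots$ that may depend on $n$. Suppose that $d_n(t)=\#\{k:\sigma_k^2\le t\}$ is finite for every $t$. Let
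$$C_n(p)=\frac1{2n}\sum_k\log\Big(1+\frac{P_k}{\sigma_k^2}\Big),\qquad P_k=(A-\sigma_k^2)_+,\qquad\sum_kP_k=np,$$
be the water-filling capacity. We assume that
$$C_n(p)\to C(p)\quad(0\le p\le P),\qquad\frac1n\log\big(1+d_n(n\tau)\big)\to\beta(\tau)\quad(\tau>0),\tag{6.1}$$
where $C$ and $\beta$ are finite continuous functions on $[0,P]$ and $[0,\infty)$, respectively. Let $\Phi$ be the standard normal distribution function.

**Theorem 6.1** Assume (6.1). Then $C_s(\varepsilon)=S(\delta)=C(P)$ for all $\varepsilon<1$ and $\delta<2$. Moreover, for all $\mu,\lambda\ge0$ with $\mu+\lambda<1$,
$$D(\mu,\lambda)=\max_{0\le p\le P}\Big\{C(p)+\beta\Big(\frac{P-p}{\rho^2}\Big)\Big\},\tag{6.2}$$
where $\rho=\Phi^{-1}(1-\mu)+\Phi^{-1}(1-\lambda)\in(0,\infty]$.

For the proof, rescale each mode to unit noise variance. An input becomes a vector $z\in\ell^2$ with *energy* $\sum\sigma_k^2z_k^2\le nP$, and its Euclidean norm satisfies
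$$|z|^2\le nP/\sigma_1^2\le e^{2nC_n(P)}.$$
Write $G_z$ for its output law. Pinsker's inequality and the Neyman–Pearson lemma give
$$\|G_{z+v}-G_z\|\le|v|,\qquad G_{z+v}(B)\le\psi_r(G_z(B))\quad\text{if }|v|\le r.\tag{6.3}$$
Here $\psi_r(a)=\Phi(\Phi^{-1}(a)+r)$ is continuous, increasing and concave on $[0,1]$, with $\psi_r(0)=0$.

We begin with a version of the calculation in [3, Lemma 6.5]. Let $Q_p$ be the output law of the Gaussian water-filling input of mean energy $np$.

**Lemma 6.1** Fix $0<p\le P$, $\gamma>0$ and $b<\infty$. Uniformly over all $z$ within distance $b$ of a vector of energy at most $np$,
$$G_z\{dG_z/dQ_p>e^{n(C(p)+\gamma)}\}\to0.\tag{6.4}$$
Every transmission rate below $C(p)$ is achievable with energy $np$ and vanishing maximal error.

*Proof:* Let $z_0$ have energy at most $np$ and original coordinates $x_k$. Under $G_{z_0}$, the variable $\log(dG_{z_0}/dQ_p)$ has mean
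$$nC_n(p)+\sum_k\frac{x_k^2-P_k}{2(P_k+\sigma_k^2)}\le nC_n(p)$$
and variance
$$\sum_k\frac{P_k^2/2+x_k^2\sigma_k^2}{(P_k+\sigma_k^2)^2}\le\frac{3np}{2A}\le3nC_n(p).$$
The last step uses $nC_n(p)=-\frac12\sum\log(1-P_k/A)\ge np/(2A)$.

The set $B$ in (6.4) has $Q_p(B)\le e^{-n(C(p)+\gamma)}$. By Chebyshev's inequality,
$$G_{z_0}(B)\le o(1)+e^{n(C(p)+\gamma/2)}Q_p(B)=o(1).$$
Then (6.3) gives (6.4).

For transmission, take the Gaussian water-filling input for some $p'<p$. Its information density has mean $nC_n(p')$ and variance $\sum P_k/A\le2nC_n(p')$. Its energy is at most $np$ with probability at least $1-p'/p$. Conditioning on this event lowers the information density by at most a constant, so the conditioned input has $\underline I\ge C(p')$. Now use (2.1), expurgate, and let $p'\uparrow p$. □

*Proof of Theorem 6.1:*

*Step 1: capacity and resolvability.* For any input, the density of its output law with respect to $Q_P$, evaluated at the output, is below $e^{-n\gamma}$ with probability at most $e^{-n\gamma}$. So (6.4) gives $\overline C_s\le C(P)$, and Lemma 6.1 gives $C_s=\overline C_s=C(P)$. By (2.1), it remains to bound $S(\delta)$ from below.

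Let $\mathbf W'$ keep only the first $d=n^2$ modes. Projection of inputs and outputs shows that its resolvability is at most that of $\mathbf W$. By (6.3) and $|z|\le e^{O(n)}$, it has $\kappa=0$.

It also has the same limit $C(p)$. Suppose that water-filling puts energy $E'>0$ beyond mode $d$. Then $E'/A=O(n)$ and $A/\sigma_d^2\le e^{2nC_n(p)/d}=1+O(1/n)$. Removing this energy loses at most $E'/(2\sigma_d^2)=E'/(2A)+O(1)$ nats. Spreading it evenly over the first $d$ modes gains
$$\frac d2\log\Big(1+\frac{E'}{dA}\Big)=\frac{E'}{2A}-O(1)$$
nats. Lemma 6.1 and Theorem 5.2, applied to $\mathbf W'$, now give $S(\delta)\ge C(P)$.

*Step 2: direct part of (6.2).* Monotonicity and a diagonal choice of codes give $D(\mu,\lambda)=\lim_{\eta\downarrow0}D(\mu+\eta,\lambda+\eta)$. So in the rest of the proof we may assume that $\mu,\lambda>0$, that is, $\rho<\infty$.

We use the address-and-tag construction (cf. [14]), but the receiver tests the tag without decoding it. Fix $p<P$ and put $\tau=(P-p)/\rho^2$. We may assume $\beta(\tau)>0$, since $D\ge C(P)$ in any case.

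Take a transmission code $u_1,\dots,u_M$ of energy at most $np$, rate arbitrarily close to $C(p)$ and vanishing maximal error, with disjoint decoding sets $B_m$. If $C(p)=0$, take $M=1$ and $u_1=0$.

The vectors $e$ supported on the first $d_n(n\tau)$ modes with $\sum_k\sigma_k^2u_{m,k}e_k=0$ form a space of dimension at least $d=d_n(n\tau)-1$. This space contains $q=\lfloor e^{d/(4n^2)}\rfloor$ unit vectors $e_{m,1},\dots,e_{m,q}$ with mutual inner products at most $1/n$. To see this, choose normalized random sign vectors in an orthonormal basis and apply Hoeffding's inequality. Each $u_m+\rho e_{m,a}$ has energy at most $np+\rho^2n\tau=nP$.

A greedy choice gives $N\ge(q^{1/n}/2)^M$ words $c\in\{1,\dots,q\}^M$, any two of which agree in at most $M/n$ places. To send $c$, choose $m$ uniformly and transmit $u_m+\rho e_{m,c_m}$. Put
$$\mathcal D_c=\bigcup_m\Big(B_m\cap\{y:\langle y-u_m,e_{m,c_m}\rangle>\Phi^{-1}(1-\lambda)\}\Big).$$
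By (6.3), the output still lies in $B_m$ with probability $1-o(1)$, uniformly. The two error probabilities are therefore at most
$$o(1)+\Phi\big(\Phi^{-1}(1-\lambda)-\rho\big)\to\mu$$
and
$$o(1)+\frac1n+\Phi\Big(\frac\rho n-\Phi^{-1}(1-\lambda)\Big)\to\lambda.$$
For large $n$ we have $\log N\ge Md/(5n^3)$. Hence $D(\mu,\lambda)\ge C(p)+\beta(\tau)$. Continuity covers $p=P$.

*Step 3: a covering estimate.* Let $R$ exceed the right side of (6.2). By uniform continuity there are $0<r<r'<\rho$, $\gamma>0$ and an integer $m$ such that
$$C(p_l)+\beta(\tau_l)\le R-3\gamma\quad(1\le l\le m),\qquad p_l=\frac{lP}m,\quad\tau_l=\frac{P-p_{l-1}}{r^2}.$$
Call a mode *low* if $\sigma_k^2\le n\tau_m$. Give each admissible $z$ a type $l$ such that its energy on the low modes lies in $[np_{l-1},np_l]$. Its component outside the low modes has norm at most $r\sqrt m$. Its component beyond the first $d_n(n\tau_l)$ modes has norm at most $r$.

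Round the first $d_n(n\tau_l)$ coordinates to an $(r'-r)$-net of the ball of radius $e^{nC_n(P)}$. This writes
$$z=h+\xi,\qquad|\xi|\le r'.$$
We call $h$ the *head*. There are at most $\exp(e^{n\beta(\tau_l)+o(n)})$ heads of type $l$. Each is within a bounded distance of a vector of energy at most $np_l$.

We claim the following. Fix $d$ and $\theta>0$, and attach to each head $h$ a subspace $F_h$ of dimension at most $d$. For all $n$ beyond a bound independent of these subspaces, the finite mixtures of the laws
$$G_{h+v}\qquad(v\in F_h,\ |v|\le\rho)\tag{6.5}$$
can be divided into at most $\exp(e^{n(R-\gamma)})$ classes of diameter at most $\theta$.

To prove this, round $v$ to a $(\theta/8)$-net, whose size does not depend on $n$. For a head of type $l$, remove from $G_{h+v}$ the set in (6.4) with $p=p_l$. For large $n$ the total change is at most $\theta/4$.

With respect to $Q=\frac1m\sum_lQ_{p_l}$, the resulting densities are bounded by $me^{n(C(p_l)+\gamma)}$ and have integral at most $1$. Let $\mathcal G_l$ consist of these densities and $0$. By (2.2), the Minkowski sum $\mathcal G=\sum_l\mathcal G_l$, which contains every $\mathcal G_l$, satisfies $w(\mathcal G)^2\le e^{n(R-2\gamma)+o(n)}$. By (2.3), its convex hull has a $(\theta/4)$-net of size at most $\exp(e^{n(R-\gamma)})$. Every mixture is within $\theta/2$ of a net point, which proves the claim.

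*Step 4: converse part of (6.2).* Suppose that codes with error limits $(\mu,\lambda)$ have $\log N_n\ge e^{nR}$ for all large $n$. Let $J$ be a uniform message and $h+\xi$ the resulting finite input. Fix a small $\theta>0$, put $T=\lceil\rho^2/\theta^2\rceil$, and define $\alpha$ by $e^{2\rho^2}\rho\sqrt\alpha=\theta^2$.

We use an energy-increment argument, as in the proof of Szemerédi's regularity lemma. For $0\le i\le T$ we construct successively finer partitions of the messages, with $J_i$ denoting the class of $J$. We also construct increasing subspaces $F^i$, where $F^i$ is a function of $(J_i,h)$. Let $\Pi_i$ be the orthogonal projection onto $F^i$, and put
$$V^i_j=\mathrm E[G_{h+\Pi_i\xi}\mid J=j].$$
Start with one class and $F^0=\{0\}$. Pass from $i$ to $i+1$ in two moves.

1. Use Step 3 to split each class so that the laws $V^i_j$ have diameter at most $\theta$ within each new class.
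2. Enlarge $F^i$ by the eigenvectors of $\mathrm E[\xi\otimes\xi\mid J_{i+1},h]$ whose eigenvalues exceed $\alpha$.

Each enlargement adds at most $\rho^2/\alpha$ dimensions. So Step 3 applies throughout with $d=\lceil T\rho^2/\alpha\rceil$, and there are never more than $\exp(Te^{n(R-\gamma)})=o(N_n)$ classes.

Condition on $(J_{i+1},h)$, write $\Pi=\Pi_{i+1}$ and $\zeta=\xi-\Pi\xi$, and let primes denote an independent copy. The second-moment operator of $\zeta$ has norm at most $\alpha$ and trace at most $\rho^2$. Hence $\mathrm E\langle\zeta,\zeta'\rangle^2\le\alpha\rho^2$. The densities of $G_{h+v}$ and $G_{h+v'}$ have inner product $e^{\langle v,v'\rangle}$ in $L^2(G_h)$. Therefore, conditionally,
$$\big\|\mathrm E[G_{h+\xi}-G_{h+\Pi\xi}]\big\|^2\le\mathrm E\big[e^{\langle\Pi\xi,\Pi\xi'\rangle}(e^{\langle\zeta,\zeta'\rangle}-1)\big]\le e^{2\rho^2}\rho\sqrt\alpha=\theta^2.\tag{6.6}$$

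The projections are nested, so $\sum_{i<T}\mathrm E|\Pi_{i+1}\xi-\Pi_i\xi|^2\le\rho^2$. Fix an $i$ whose term is at most $\theta^2$, and put $\bar V=\mathrm E[V_J\mid J_{i+1}]$. In the sequence
$$\bar V,\qquad\mathrm E[V_J^{i+1}\mid J_{i+1}],\qquad\mathrm E[V_J^i\mid J_{i+1}],\qquad V_J^i,$$
consecutive terms have mean distance at most $\theta$. This follows from (6.6), from (6.3), and from the diameter bound, respectively. Thus $\mathrm E\|\bar V-V^i_J\|\le3\theta$.

In a class of $k$ messages, $\bar V(\mathcal D_j)\le\lambda_n+1/k$ for each member $j$. Since there are $o(N_n)$ classes, $\mathrm E\bar V(\mathcal D_J)\le\lambda_n+o(1)$. Also $|\xi-\Pi_i\xi|\le r'$. By (6.3) and Jensen's inequality,
$$1-\mu_n\le\mathrm EG_{h+\xi}(\mathcal D_J)\le\psi_{r'}\big(\mathrm EV^i_J(\mathcal D_J)\big)\le\psi_{r'}\big(\lambda_n+3\theta+o(1)\big).$$
Let $n\to\infty$ and then $\theta\downarrow0$. We obtain $1-\mu\le\psi_{r'}(\lambda)$, that is, $\rho\le r'$. This contradiction shows that $D(\mu,\lambda)\le R$. □

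With at most $n$ modes, as in the Gaussian examples of [3], we have $\beta=0$ and (6.2) reduces to $D=C_s$. The following two families behave differently.

## 6.1 White noise with exponential bandwidth

Take $\lfloor e^{nb}\rfloor$ modes of noise variance $\sigma^2$, where $b>0$. Then $C(p)=p/(2\sigma^2)$ and $\beta\equiv b$.

**Corollary 6.1** For this channel and all $\mu+\lambda<1$, $\delta<2$,
$$C_s=S(\delta)=\frac P{2\sigma^2},\qquad D(\mu,\lambda)=\frac P{2\sigma^2}+b.$$

Thus $D$ takes every value between the channel capacity and the infinite value found in [7]. In particular, the inequality $D\le S$ of [3, Lemma 6.2] can fail by any prescribed amount once its hypotheses are dropped.

## 6.2 Non-white noise with a logarithmic spectrum

Take $\sigma_k^2=g(k/n)$ for $k=1,2,\dots$. Suppose that $g$ is positive, continuous and strictly increasing on $[0,\infty)$, and that $g(u)/\log u\to1/b$ with $0<b<\infty$. Counting modes gives $\beta(\tau)=b\tau$. Riemann sums give
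$$C(p)=\frac12\int_0^\infty\Big(\log\frac{A(p)}{g(u)}\Big)_+du,\qquad\text{where}\quad\int_0^\infty(A(p)-g(u))_+\,du=p.$$
The function $C$ is concave, with $C'(p)=1/(2A(p))$ for $p>0$. Theorem 6.1 therefore yields the following.

**Corollary 6.2** For this channel, $C_s=S(\delta)=C(P)$ for all $\delta<2$, while for all $\mu+\lambda<1$,
$$D(\mu,\lambda)=\max_{0\le p\le P}\Big\{C(p)+\frac{b(P-p)}{\rho^2}\Big\}.$$
In particular, $D(\mu,\lambda)=C_s$ if and only if $\rho^2\ge2bA(P)$.

This channel has the strong converse property. Its identification capacity equals $C_s$ for small error probabilities, is finite at every admissible error pair, and diverges as $\rho\downarrow0$.
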